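# EXPLICIT QUASICONVEX HULLS BEYOND LAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve several relaxation problems in Šverák's three-dimensional space of $3\times2$ matrices, where laminates are known not to suffice. We determine all homogeneous gradient Young measures on the eight matrices of James and compute the quasiconvex hull of the seven matrices of Milton. This hull lies strictly between the rank-one convex and the polyconvex hull. We also find the relaxed eight-well energy in the limit of infinite elastic modulus, and we characterize the quasiconvex monotone subsets of the space. In its natural coordinates, the set $\{r,s,t\ge0,\ r^p+s^p+t^p\le1\}$ is rank-one convex for all $p>0$, and it is quasiconvex exactly when $p\ge\log_3(3/2)$. The theorems hold for the analogous spaces of $n+1$ waves in $n\ge2$ variables. The sharp bounds come from the Riesz–Sobolev inequality on tori.

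**Key words.** quasiconvex hull, gradient Young measure, laminate, Riesz–Sobolev inequality

**AMS subject classifications.** 49J45, 74N15, 11B30

## 1. Introduction

The quasiconvex hull $K^{qc}$ of a compact set $K\subset\mathbb M^{m\times n}$ consists of the matrices that no quasiconvex function separates from $K$. It contains the rank-one convex hull $K^{rc}$ and is contained in the polyconvex hull $K^{pc}$. How can it be found when both inclusions are strict? One then needs a microstructure that is not a laminate, together with a proof of its optimality that does not rest on the minors.

The question comes from the minimization of $\int_\Omega W(Du)\,dx$ for a multiwell energy $W$. The effective energy is the quasiconvex envelope $W^{qc}$, and the quasiconvex hull of the wells is the set of macroscopically stress-free states. Dolzmann [Do] gave a convergent algorithm for the upper bound $W^{rc}$. He observed that the known formulas for $W^{qc}$, such as that of Kohn and Strang [KS], all concern cases where $W^{qc}=W^{rc}$. He also proposed using his algorithm to find finite sets with $K^{rc}\ne K^{qc}$.

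The standard sets of this kind lie in the space

$$
L=\left\{\begin{pmatrix}r&0\\0&s\\t&t\end{pmatrix}:\ r,s,t\in\mathbb R\right\}\tag{1.1}
$$

of Šverák's counterexample [Sv]; a related system appears in [Ta]. James replaced Šverák's three cosines by square waves and obtained a gradient distribution on the eight vertices of a cube that is not a laminate (see [Mu2, Section 4.7]). Milton [Mi, Chapter 31] found a pattern that uses only seven vertices and whose mean is outside their rank-one convex hull.

These constructions give inner bounds. The exact results known to us are of two kinds. In the first, laminates turn out to suffice, as for diagonal and triangular matrices [Mu1], [LMM], [HKL] and for the hull of four waves computed recently in [CKK]; see also [FS], [SS]. In the second, the outer bound follows from the minors, as for Šverák's torus in $\mathbb M^{6\times2}$ (see [Mu2]). We know of no earlier explicit quasiconvex hull that differs from both $K^{rc}$ and $K^{pc}$.

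In this paper we compute such hulls. If $K_7\subset L$ is given by $(r,s,t)\in\{0,1\}^3\setminus\{(1,1,1)\}$, then, inside the unit cube,

$$
\begin{aligned}
K_7^{rc}&=\{rst=0\},\\
K_7^{qc}&=\{rst=0\}\cup\{r+s+t\le1\},\\
K_7^{pc}&=\{rst=0\}\cup\{r+s\le1,\ s+t\le1,\ t+r\le1\}.
\end{aligned}\tag{1.2}
$$

The three volumes are $0$, $1/6$, and $1/4$. The middle formula follows from a complete description of the gradient Young measures on the eight vertices. We also characterize quasiconvexity for all compact monotone subsets of the cube. Lamination gives no information about these sets, since each of them is rank-one convex.

The proofs have two parts. First we show that periodic superpositions of plane waves form a complete set of tests on $L$. The difficulty is that a minimizing sequence only approaches $L$ and may oscillate on arbitrarily many scales. The associated differential constraint does not have constant rank, so the theory of [FM] does not apply. Our dyadic decomposition is in the spirit of Müller's argument for diagonal matrices [Mu1], and the role of resonant waves goes back to [Ta] and [JMR].

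Second, we optimize over the waves. The volume fraction of a phase is then a convolution of indicator functions. It is controlled by the sharp quantitative form [Tao], [CI] of Kneser's sumset inequality [Kn]. The plane $r+s+t=1$ in (1.2) is Kneser's threshold.

Section 2 fixes the notation and collects the tools. The theorems are stated in section 3 and proved in section 4. Section 5 contains examples, including a frame-indifferent one.

## 2. Preliminaries

Quasiconvex and rank-one convex functions are real valued and defined on all of $\mathbb M^{m\times n}$. A compact set $K$ is called quasiconvex if $K^{qc}=K$, and similarly for the other hulls. Let $\mathbb T=\mathbb R/\mathbb Z$. If $W$ is continuous and bounded below, then [Da]

$$
W^{qc}(F)=\inf\Big\{\int_{\mathbb T^n}W(F+D\varphi)\,dx:\ \varphi\in W^{1,\infty}(\mathbb T^n;\mathbb R^m)\Big\}.\tag{2.1}
$$

A compactly supported probability measure is a homogeneous gradient Young measure if and only if it satisfies Jensen's inequality for all quasiconvex functions [KP]. Laminates are characterized in the same way by rank-one convex functions [Pe]. The hulls $K^{qc}$ and $K^{rc}$ are the sets of barycenters of the respective measures on $K$. The hull $K^{pc}$ is the set of barycenters of probability measures on $K$ that commute with all minors. See [Mu2] for these facts.

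Throughout, $n\ge2$ and

$$
\xi_i=e_i\quad(1\le i\le n),\qquad \xi_0=-(e_1+\dots+e_n).
$$

We fix $a_0,\dots,a_n\in\mathbb R^m$ and assume one of the following:

* the $a_i$ are linearly independent;
* $m=n\ge3$ and $a_i=\xi_i$.

Define

$$
X(z)=\sum_{i=0}^n z_i\,a_i\otimes\xi_i,\qquad C=[0,1]^{n+1},\qquad V=\{0,1\}^{n+1}.
$$

The space (1.1) is the range of $X$ for $n=2$, $(a_1,a_2,a_0)=(e_1,e_2,-e_3)$, and $(r,s,t)=(z_1,z_2,z_0)$. For $n=3$ the second alternative gives the space of symmetric matrices used in [ABGP].

For a matrix $Y$, let $Y\wedge k$ denote the exterior product of each row with $k$.

**LEMMA 2.1.** *There is a constant $c$ such that*

$$
\sum_i|z_i|\,|\xi_i\wedge k|\le c\,|X(z)\wedge k|\qquad\text{for all } z\in\mathbb C^{n+1},\ k\in\mathbb R^n.
$$

*In particular, $X$ is injective, and $X(z)$ has rank one only if $z$ lies on a coordinate axis.*

*Proof.* It suffices to show that $\sum a_i\otimes\Omega_i=0$ with $\Omega_i\in\xi_i\wedge\mathbb R^n$ forces all $\Omega_i$ to vanish. This is clear if the $a_i$ are independent. In the other case all $\Omega_i$ equal the same bivector $\Omega$. Then $\Omega\wedge e_i=0$ for every $i$, and $\Omega=0$ because $n\ge3$. $\square$

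**DEFINITION 2.2.** A *wave field* is a map $v$ with components $v_i(x)=b_i(\xi_i\cdot x)$, where the *profiles* $b_i:\mathbb R\to[0,1]$ are measurable. It is *periodic* if the profiles have period one. A continuous function $f:C\to\mathbb R$ *passes the wave test* if

$$
f(\bar v)\le\int_{\mathbb T^n}f(v)\,dx,\qquad \bar v=\int_{\mathbb T^n}v\,dx,
$$

for all periodic wave fields $v$.

*Remark 2.1.* We use the following elementary facts.

(i) If $v$ is a periodic wave field, then $X(v)=X(\bar v)+D\varphi$, where $\varphi=\sum a_iB_i(\xi_i\cdot x)$ and $B_i'=b_i-\bar v_i$. Hence $g\circ X$ passes the test for every quasiconvex $g$.

(ii) A function that passes the test is separately convex. The test is preserved by uniform limits and by composition with an affine self-map of $[0,1]$ in any variable.

(iii) Any $n$ components of a periodic wave field are independent random variables on $\mathbb T^n$. A product of at most $n$ distinct coordinates therefore passes the test with equality. A product of at most $n$ nonnegative convex functions of distinct coordinates also passes it.

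The next lemma is a version of the extension argument in [Sv].

**LEMMA 2.3.** *Let $f:\mathbb R^{n+1}\to\mathbb R$ be separately convex. Then $f$ is a uniform limit on $C$ of functions $g\circ X$ with $g$ Lipschitz and rank-one convex.*

*Proof.* By mollification we may assume that $f$ is smooth. Let $P$ be the orthogonal projection onto the range of $X$, and choose $\rho$ with $X(C)\subset B_{\rho/2}(0)$. Set

$$
g_0(Y)=f(X^{-1}PY)+\varepsilon|Y|^2+\kappa|Y-PY|^2.
$$

By Lemma 2.1, its second derivative is at least $2\varepsilon$ in every unit rank-one direction in the range of $X$. By compactness, $g_0$ is rank-one convex on $B_{2\rho}(0)$ when $\kappa$ is large.

Choose $b$ with $b\rho/2>\sup_{B_{2\rho}(0)}|g_0|$. Put $g=\max\{g_0,\,b(|Y|-\rho)\}$ on this ball and $g=b(|Y|-\rho)$ outside. Since rank-one convexity is local, $g$ is rank-one convex. It is Lipschitz and equals $g_0$ on $X(C)$. Let $\varepsilon\to0$. $\square$

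For $\alpha\in[0,1]$, let $I(\alpha)\subset\mathbb T$ be the open arc of length $\alpha$ centered at zero. For a measurable set $A\subset\mathbb T^2$ write $A^*=I(|A|)$. We use the following case of [CI, Theorem 1.1], which is derived there from an inequality of Tao [Tao]: for all measurable $A,B,E\subset\mathbb T^2$,

$$
\int_E1_A*1_B\le\int_{E^*}1_{A^*}*1_{B^*}.\tag{2.2}
$$

The convolution on the left is on $\mathbb T^2$, and the one on the right is on $\mathbb T$. For the earlier inequalities on the circle see [FL], [Ba]. A standard majorization argument allows more factors.

**LEMMA 2.4.** *For measurable $A_0,\dots,A_n\subset\mathbb T^2$,*

$$
(1_{A_0}*\dots*1_{A_n})(0)\le(1_{A_0^*}*\dots*1_{A_n^*})(0).
$$

*Proof.* Let $F_l=1_{A_1}*\dots*1_{A_l}$ and $H_l=1_{A_1^*}*\dots*1_{A_l^*}$. We claim that $\int_EF_l\le\int_{E^*}H_l$ for all $E$. This is clear for $l=1$. Suppose it holds for $l$, and put $F_l^*=\int_0^\infty1_{\{F_l>\tau\}^*}\,d\tau$. Then

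$$
\int_{I(\alpha)}F_l^*=\sup_{|E|=\alpha}\int_EF_l\le\int_{I(\alpha)}H_l .
$$

The function $\chi=1_{E^*}*1_{A_{l+1}^*}$ is nonnegative, even, and nonincreasing on $[0,\frac12]$. It is thus a positive superposition of the functions $1_{I(\alpha)}$. Applying (2.2) to the level sets of $F_l$ gives

$$
\int_EF_{l+1}\le\int_{\mathbb T}F_l^*\chi\le\int_{\mathbb T}H_l\chi=\int_{E^*}H_{l+1}.
$$

This proves the claim. Take $l=n$ and $E=-A_0$. $\square$

## 3. Description of the hulls and envelopes

For $z\in C$ define

$$
\Phi_z=1_{I(z_0)}*\dots*1_{I(z_n)},\qquad \psi_+(z)=\Phi_z(0),\qquad\psi_-(z)=\Phi_z(\tfrac12),
$$

with convolution on $\mathbb T$. The functions $\psi_\pm$ are continuous, and both equal $\Pi(z)=z_0\cdots z_n$ on $\partial C$. Since $\Phi_z$ is positive exactly on the sum of the arcs,

$$
\psi_-(z)=0\iff \Pi(z)=0\ \text{ or }\ z_0+\dots+z_n\le1.\tag{3.1}
$$

For $\sigma\in V$ put

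$$
\pi_\sigma(z)=\prod_{\sigma_i=1}z_i\prod_{\sigma_i=0}(1-z_i),\qquad \epsilon_\sigma=(-1)^{\#\{i:\,\sigma_i=0\}}.
$$

Thus $\epsilon_\sigma$ is the coefficient of $\Pi$ in the polynomial $\pi_\sigma$.

**THEOREM 3.1.** *A probability measure $\nu=\sum_{\sigma\in V}\lambda_\sigma\delta_{X(\sigma)}$ with barycenter $X(z)$ is a homogeneous gradient Young measure if and only if*

$$
\lambda_\sigma=\pi_\sigma(z)+\epsilon_\sigma\big(q-\Pi(z)\big)\qquad\text{for all }\sigma\in V\tag{3.2}
$$

*for some $q\in[\psi_-(z),\psi_+(z)]$. Each such measure is the distribution of $X(z)+D\varphi$ for a periodic, piecewise affine $\varphi$. It is a laminate if and only if $q=\Pi(z)$.*

The parameter $q$ is the volume fraction of the phase $(1,\dots,1)$. The theorem determines the hull of every set of vertices.

**COROLLARY 3.2.** *Let $\emptyset\ne\Sigma\subset V$ and $K=X(\Sigma)$. Then $K^{rc}$ is the image of the union of those faces of $C$ whose vertices all belong to $\Sigma$. If $\Sigma$ omits only $(1,\dots,1)$, then*

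$$
K^{qc}=X\big(\{z\in C:\ \Pi(z)=0\ \text{ or }\ z_0+\dots+z_n\le1\}\big).
$$

*The hull for any other single omitted vertex is obtained by reflections $z_i\mapsto1-z_i$. In all remaining cases $K^{qc}=K^{rc}$.*

For real numbers $w_\sigma$ and an elastic modulus $\kappa>0$, consider

$$
W_\kappa(Y)=\min_{\sigma\in V}\big(w_\sigma+\kappa|Y-X(\sigma)|^2\big).
$$

Let $w(z)=\sum w_\sigma\pi_\sigma(z)$ and $\Delta=\sum\epsilon_\sigma w_\sigma$.

**COROLLARY 3.3.** *Let $\psi=\psi_-$ if $\Delta\ge0$ and $\psi=\psi_+$ otherwise. For $z\in C$,*

$$
\lim_{\kappa\to\infty}W_\kappa^{qc}(X(z))=w(z)+\Delta\big(\psi(z)-\Pi(z)\big),\qquad
\lim_{\kappa\to\infty}W_\kappa^{rc}(X(z))=w(z).
$$

We call a nonempty compact set $D\subset C$ *monotone* if $z\in D$ and $0\le y\le z$ imply $y\in D$. Inequalities between vectors are understood componentwise.

**THEOREM 3.4.** *If $D$ is monotone, then $X(D)$ is rank-one convex. It is quasiconvex if and only if the following condition holds.*

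(M) *Whenever $\beta_0,\dots,\beta_n:(0,1)\to[0,1]$ are nonincreasing and*

$$
(\beta_0(\alpha_0),\dots,\beta_n(\alpha_n))\in D\qquad\text{for all }\alpha_i>0\text{ with }\sum_i\alpha_i=1,
$$

*the point $(\int_0^1\beta_0,\dots,\int_0^1\beta_n)$ belongs to $D$.*

*For every monotone $D$, the hull $X(D)^{qc}$ is the image of the smallest monotone set that contains $D$ and satisfies* (M).

The outer bounds in these results rest on the completeness of the wave test.

**THEOREM 3.5.** *A continuous function $f:C\to\mathbb R$ passes the wave test if and only if it is a uniform limit on $C$ of functions $g\circ X$ with $g$ quasiconvex.*

*Remarks.*

(1) The normalization of the cube is immaterial. For $n=2$, translations and linear changes of variables reduce any parallelepiped with edges $a_i\otimes\nu_i$ to $X(C)$, provided the $a_i$ are independent and the three normals $\nu_i$ are pairwise nonparallel.

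(2) By Theorem 3.1, one periodic pattern on a single scale realizes every possible list of volume fractions. Nesting patterns inside laminates, or inside each other, gives nothing more.

(3) Corollary 3.3 identifies a limit. We do not obtain a formula for $W_\kappa^{qc}$ with $\kappa$ finite.

## 4. Proofs of the theorems

Theorem 3.5 requires three lemmas. The first removes periodicity from the wave test. It uses the almost periodicity of convolutions, an idea going back to Bogolyubov [Bo]. Let $Q=(0,1)^n$.

**LEMMA 4.1.** *Suppose $f$ passes the wave test. If wave fields $h^j$ converge weakly in $L^2(Q)$ to a constant $z$, then $\liminf_j\int_Qf(h^j)\ge f(z)$.*

*Proof.* The density of $\xi_i\cdot x$ is positive inside the interval $\xi_i\cdot Q$. The profile $b_i^j$ therefore converges weakly\* to $z_i$ on that interval. Redefine it to be $z_i$ elsewhere, and set

$$
\Gamma_j(\tau)=\int_Qf\big(b_0^j(\xi_0\cdot x+\tau),b_1^j(x_1),\dots,b_n^j(x_n)\big)\,dx .
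$$

Fix $\varepsilon\in(0,1)$. We claim that there are $T_0>0$, independent of $j$, and $T_j\in[T_0,\varepsilon]$ such that

$$
|\Gamma_j(lT_j)-\Gamma_j(0)|\le3\varepsilon,\qquad l=0,\dots,n-1.\tag{4.1}
$$

Approximate $f$ within $\varepsilon$ by a polynomial. For $0\le\tau\le n$, each monomial contributes a multiple of $(G_0*\dots*G_n)(\tau)$. Here $G_i$ is a power of $b_i^j$, cut off to $[0,1]$ if $i\ge1$ and to $[-n,n]$ if $i=0$. We may compute this convolution on the circle of length $P=4n$, where it equals

$$
P^n\sum_{k\in\mathbb Z}\hat G_0(k)\cdots\hat G_n(k)\,e^{2\pi \mathrm ik\tau/P},\qquad \sum_k|\hat G_i(k)|^2\le1 .
$$

The absolute values of the coefficients sum to at most $P^n$. Given an integer $N$, at most $N^2$ frequencies satisfy $|\hat G_0(k)|\ge1/N$. The other coefficients have absolute sum at most $P^n/N$, by the Cauchy–Schwarz inequality for $\hat G_1$ and $\hat G_2$.

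Let $S_j$ consist of these large frequencies for all the monomials. Its cardinality is at most some $d$ independent of $j$. Apply the pigeonhole principle to the points $(kT/P)_{k\in S_j}$ modulo one, for $T=\varepsilon lN^{-d}$ and $0\le l\le N^d$. Taking a difference gives $T_j\in[\varepsilon N^{-d},\varepsilon]$ such that $kT_j/P$ is within $1/N$ of an integer for all $k\in S_j$. For $l<n$, each convolution then changes by at most $P^n(2\pi n+2)/N$ between $0$ and $lT_j$. A large $N$ gives (4.1).

Write $T=T_j$ and fix $y\in Q$. Extend the functions

$$
\tau\mapsto b_i^j(y_i+\tau)\ \text{ on }[0,T)\quad(i\ge1),\qquad \tau\mapsto b_0^j(\xi_0\cdot y+\tau)\ \text{ on }(-T,0]
$$

with period $T$, and let $z^j(y)$ be the vector of their means. The primitives of the profiles converge uniformly and $T\ge T_0$. Hence $z^j(y)\to z$ uniformly in $y$.

With $l(x)=\lfloor(x_1+\dots+x_n)/T\rfloor$, the rescaled wave test reads

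$$
f(z^j(y))\le T^{-n}\int_{[0,T)^n}f\big(b_0^j(\xi_0\cdot(y+x)+l(x)T),\,b_1^j(y_1+x_1),\dots,b_n^j(y_n+x_n)\big)\,dx.
$$

Integrate over $y\in Q$. Since $|Q\,\triangle\,(Q+x)|\le2n\varepsilon$, estimate (4.1) yields

$$
\int_Qf(z^j(y))\,dy\le\int_Qf(h^j)\,dx+3\varepsilon+2n\varepsilon\max|f|.
$$

Let $j\to\infty$ and then $\varepsilon\to0$. $\square$

To sum over an unbounded number of scales, we need errors that are small relative to the variance on each scale. Let $E_M$ denote averaging over the dyadic cubes of side $2^{-M}$, and let $\|\cdot\|$ be the $L^2$ norm.

**LEMMA 4.2.** *Suppose $f$ is smooth near $C$ and passes the wave test. For every $\eta>0$ there is an integer $M\ge1$ with the following property. If $g:Q\to C$ is measurable with mean $z$, and $h$ is a wave field, then*

$$
\int_Qf(g)-f(z)\ge-\eta\|g-z\|^2-M\|E_Mg-z\|^2-M\|g-h\|^2 .
$$

*Proof.* Suppose that $g^j,z^j,h^j$ violate the inequality with $M=j$. Then $\delta_j=\|g^j-z^j\|>0$. Put

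$$
R_j(y)=f(z^j+y)-f(z^j)-Df(z^j)y .
$$

On $C-z^j$ we have $|R_j(y)-R_j(y')|\le c(|y|+|y'|)|y-y'|$. In particular, the left side of the violated inequality is $\int R_j(g^j-z^j)\ge-c\delta_j^2$. It follows that

$$
\|E_jg^j-z^j\|+\|g^j-h^j\|=o(\delta_j).
$$

Thus $d^j=(h^j-z^j)/\delta_j$ is bounded in $L^2(Q)$ and converges weakly to zero. Moreover,

$$
\limsup_{j\to\infty}\delta_j^{-2}\int_QR_j(\delta_jd^j)\le-\eta.\tag{4.2}
$$

Pass to a subsequence on which $z^j$ and $\delta_j$ converge. If $\lim\delta_j>0$, then (4.2) contradicts Lemma 4.1. We may therefore assume that $\delta_j\to0$.

By changing one coordinate at a time, we can write $R_j(y)-\sum_iR_j(y_ie_i)$ as a sum of mixed second differences of $f$. Each $R_j(y_ie_i)$ is nonnegative by separate convexity. Therefore

$$
R_j(y)\ge\sum_{i<l}\partial_i\partial_lf(z^j)\,y_iy_l-c|y|\sum_{i<l}|y_iy_l| .
$$

To contradict (4.2), it suffices to show for $i<l$ that

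$$
\int_Qd_i^jd_l^j\to0,\qquad\int_Q|\delta_jd^j|\,|d_i^jd_l^j|\to0.\tag{4.3}
$$

Let $Q_\varepsilon=\{x\in Q:\ \varepsilon<x_1+\dots+x_n<n-\varepsilon\}$. Since $l\ge1$, the function $d_l^j$ depends only on $x_l$. A line in any other coordinate direction meets $Q\setminus Q_\varepsilon$ in length at most $2\varepsilon$. Hence $\int_{Q\setminus Q_\varepsilon}|d_l^j|^2\le c\varepsilon$. As $\delta_jd^j$ is uniformly bounded, this set contributes at most $c\sqrt\varepsilon$ to either integral in (4.3).

The density of $\xi_i\cdot x$ on $Q$ is bounded below on the interval $\xi_i\cdot Q_\varepsilon$. The profiles of $d_i^j$ are consequently bounded in $L^2$ of this interval. Those of $d_l^j$ converge weakly to zero in $L^2(0,1)$. Also, the pair $(\xi_i\cdot x,\xi_l\cdot x)$ has a bounded joint density on $Q_\varepsilon$.

This density is the kernel of a compact operator, so $\int_{Q_\varepsilon}d_i^jd_l^j\to0$. Its boundedness also gives $\|d_i^jd_l^j\|_{L^2(Q_\varepsilon)}\le c_\varepsilon$. The second integral in (4.3), restricted to $Q_\varepsilon$, is thus at most $c_\varepsilon\delta_j\|d^j\|$. Letting $j\to\infty$ and then $\varepsilon\to0$ proves (4.3). $\square$

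For $v:\mathbb T^n\to C$, we measure the deviation from a wave field by

$$
\Theta(v)=\sum_{i=0}^n\sum_{k\in\mathbb Z^n\setminus\{0\}}\frac{|\xi_i\wedge k|^2}{|k|^2}\,|\hat v_i(k)|^2 .
$$

**LEMMA 4.3.** *Suppose $f$ passes the wave test. If $v^j:\mathbb T^n\to C$ satisfy $\Theta(v^j)\to0$ and $\bar v^j\to z$, then $\liminf_j\int f(v^j)\ge f(z)$.*

*Proof.* Let $\rho$ be a smooth probability density with compact support in the interior of $C$. The functions $z\mapsto\int f((1-\varepsilon)z+\varepsilon y)\rho(y)\,dy$ are smooth near $C$, pass the test, and converge uniformly to $f$. We may thus assume that $f$ is smooth.

Fix $\eta>0$, take $M$ from Lemma 4.2, and let $\Lambda\ge M$ be an integer. We show that every $v:\mathbb T^n\to C$ satisfies

$$
\int f(v)-f(\bar v)\ge-c\Big(\eta+\frac{M^2}{\Lambda}+M4^\Lambda\Theta(v)\Big),\tag{4.4}
$$

where $c$ depends only on $n$. The lemma follows by letting $j\to\infty$, then $\Lambda\to\infty$, and then $\eta\to0$.

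Replacing $v(x)$ by $v(2^\Lambda x)$ changes neither side of (4.4). We may therefore assume that $E_\ell v=\bar v$ for $\ell\le\Lambda$, for every translate of the dyadic grid.

*Choice of the grid and the scales.* Let $S_\ell$ be the Fourier multiplier $\gamma_\ell(k)=\exp(-4^{-\ell}|k|^2)$. It is convolution with a probability density, so $S_\ell v$ has values in $C$. The average of the orthogonal projection $E_\ell$ over all translates of the grid is the multiplier

$$
\mu_\ell(k)=\prod_{i=1}^n\Big(\frac{\sin(\pi2^{-\ell}k_i)}{\pi2^{-\ell}k_i}\Big)^2 .
$$

The average of $\|E_\ell v-S_\ell v\|^2$ is consequently

$$
\sum_{k\ne0}\big[\mu_\ell(1-\mu_\ell)+(\mu_\ell-\gamma_\ell)^2\big](k)\,|\hat v(k)|^2 .
$$

The bracket is at most $c\min\{2^{-\ell}|k|,\,2^\ell/|k|\}^2$, and its sum over $\ell\ge0$ is bounded. We can therefore fix a translate for which $\sum_\ell\|E_\ell v-S_\ell v\|^2\le c$.

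Orthogonality of martingale differences gives $\sum_\ell\|E_{\ell+M}v-E_\ell v\|^2\le cM$. Hence some progression $J=\{\ell_0,\ell_0+\Lambda,\dots\}$ with $0\le\ell_0<\Lambda$ satisfies

$$
\sum_{\ell\in J}\Big(\|E_\ell v-S_\ell v\|^2+\|E_{\ell+M}v-E_\ell v\|^2\Big)\le\frac{cM}{\Lambda}.\tag{4.5}
$$

*Local wave fields.* Let $\ell\in J$, and let $Q'$ be a grid cube of side $2^{-\ell}$. Enclose $Q'$ in a circular cylinder with axis parallel to $\xi_i$ and with radius and height comparable to $2^{-\ell}$. On $Q'$, define $h^\ell_i$ by averaging $S_{\ell+\Lambda}v_i$ over the cross sections of this cylinder. Then $h^\ell$ is a wave field on each $Q'$.

The cylinders have bounded overlap. Poincaré's inequality on the cross sections gives

$$
\|S_{\ell+\Lambda}v-h^\ell\|^2\le c\,4^{-\ell}\sum_{i,k}|\xi_i\wedge k|^2\,\gamma_{\ell+\Lambda}(k)^2\,|\hat v_i(k)|^2 .
$$

Since $\sum_\ell4^{-\ell}|k|^2\gamma_{\ell+\Lambda}(k)^2\le c4^\Lambda$, we obtain

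$$
\sum_{\ell\in J}\|S_{\ell+\Lambda}v-h^\ell\|^2\le c\,4^\Lambda\Theta(v).\tag{4.6}
$$

*Summation.* Apply Lemma 4.2, rescaled to each $Q'$, with $g=E_{\ell+\Lambda}v$ and $h=h^\ell$. Summing over the cubes gives

$$
\begin{aligned}
\int f(E_{\ell+\Lambda}v)-\int f(E_\ell v)\ge{}&-\eta\|E_{\ell+\Lambda}v-E_\ell v\|^2-M\|E_{\ell+M}v-E_\ell v\|^2\\
&-2M\|E_{\ell+\Lambda}v-S_{\ell+\Lambda}v\|^2-2M\|S_{\ell+\Lambda}v-h^\ell\|^2 .
\end{aligned}
$$

Now sum over $\ell\in J$. The left side telescopes to $\int f(v)-f(\bar v)$. Orthogonality, (4.5), and (4.6) bound the right side and give (4.4). $\square$

*Proof of Theorem 3.5.* Uniform limits of the stated kind pass the test by Remark 2.1. Conversely, suppose $f$ passes the test, and define

$$
F_\kappa(Y)=\min_{y\in C}\big(f(y)+\kappa|Y-X(y)|^2\big).\tag{4.7}
$$

The continuous functions $F_\kappa^{qc}\circ X$ increase with $\kappa$ and are at most $f$ on $C$. Fix $z\in C$. By (2.1) and a measurable choice of minimizers in (4.7), there are $\varphi^\kappa$ and $v^\kappa:\mathbb T^n\to C$ with

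$$
\int f(v^\kappa)+\kappa\|X(z)+D\varphi^\kappa-X(v^\kappa)\|^2\le F_\kappa^{qc}(X(z))+\frac1\kappa .
$$

The norm on the left tends to zero as $\kappa\to\infty$. Taking means shows that $\bar v^\kappa\to z$. Since $\widehat{D\varphi^\kappa}(k)\wedge k=0$, Lemma 2.1 and Parseval's identity show that $\Theta(v^\kappa)\to0$. By Lemma 4.3,

$$
\lim_{\kappa\to\infty}F_\kappa^{qc}(X(z))=f(z).\tag{4.8}
$$

The convergence is uniform by Dini's theorem. $\square$

We now find the functions that give sharp bounds. The inequality on the circle would only show that arcs are optimal among profiles with values in $\{0,1\}$. The wave test also allows intermediate values, which represent mixtures on a finer scale. A second circle accounts for that scale.

**LEMMA 4.4.** *The functions $-\psi_+$ and $\psi_-$ pass the wave test.*

*Proof.* For a periodic wave field $v$ with profiles $b_i$, let

$$
A_i=\{(\tau,\theta)\in\mathbb T^2:\ \theta\in I(b_i(\tau))\}.
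$$

Then $|A_i|=\bar v_i$. Integrating first in the variables $\theta$ and using Lemma 2.4, we get

$$
\int_{\mathbb T^n}\psi_+(v)\,dx=(1_{A_0}*\dots*1_{A_n})(0)\le\psi_+(\bar v).
$$

Up to its endpoints, $\frac12+I(z_0)$ is the complement of $I(1-z_0)$. Hence

$$
\psi_-(z)=z_1\cdots z_n-\psi_+(1-z_0,z_1,\dots,z_n),
$$

and the assertion for $\psi_-$ follows from Remark 2.1. $\square$

*Proof of Theorem 3.1.* Let $\nu$ be a homogeneous gradient Young measure. By Theorem 3.5, it satisfies Jensen's inequality for all functions that pass the wave test. In particular, it commutes with every product of at most $n$ distinct coordinates. The polynomial $\pi_\sigma-\epsilon_\sigma\Pi$ is a linear combination of such products. This gives (3.2) with $q=\lambda_{(1,\dots,1)}$. Since $\psi_\pm=\Pi$ on $V$, Lemma 4.4 gives $\psi_-(z)\le q\le\psi_+(z)$.

Conversely, consider the profiles

$$
b_0=1_{\theta+I(z_0)},\qquad b_i=1_{I(z_i)}\quad(i\ge1).\tag{4.9}
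$$

By Remark 2.1, they define a periodic, piecewise affine $\varphi$. The distribution of $X(z)+D\varphi$ satisfies (3.2) with $q=\Phi_z(\theta)$. As $\theta$ moves from $0$ to $\frac12$, this continuous function takes every value between $\psi_+(z)$ and $\psi_-(z)$.

Finally, Lemma 2.3 applied to $\pm\Pi$ shows that a laminate has $q=\Pi(z)$. The measure with this value of $q$ is the product measure, which is obtained by splitting the coordinates in turn. $\square$

*Proof of Corollary 3.2.* The product measure with mean $z$ charges exactly the vertices of the smallest face containing $z$. This gives $K^{rc}$. The formula for one omitted vertex follows from Theorem 3.1 and (3.1). Reflections preserve the class of gradient Young measures on $X(V)$, by Theorem 3.5 and Remark 2.1(ii).

Suppose that two different vertices $\sigma,\tau$ are omitted. If $z\in\partial C$, the only measure in Theorem 3.1 is the product measure. It remains to exclude $\lambda_\sigma=\lambda_\tau=0$ for interior $z$.

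If $\sigma$ and $\tau$ differ in one coordinate, (3.2) gives $\lambda_\sigma+\lambda_\tau=\pi_\sigma(z)+\pi_\tau(z)>0$. Otherwise, note that $\lambda_\sigma=0$ implies, by reflection and (3.1),

$$
\sum_{\sigma_i=1}z_i+\sum_{\sigma_i=0}(1-z_i)\le1.
$$

Add the same inequality for $\tau$. Two coordinates in which the vertices differ contribute $2$ to the left side, and the remaining terms are positive. This is a contradiction. $\square$

*Proof of Corollary 3.3.* The function $f=(w-\Delta\Pi)+\Delta\psi$ passes the wave test, and $f(\sigma)=w_\sigma$ on $V$. Hence $F_\kappa\le W_\kappa$, and (4.8) gives the lower bound for the first limit. The pattern (4.9), with $\theta=\frac12$ or $\theta=0$, gives $W_\kappa^{qc}(X(z))\le f(z)$.

The product laminate gives $W_\kappa^{rc}(X(z))\le w(z)$. By Lemma 2.3, there is a Lipschitz rank-one convex $g$ with $|g\circ X-w|\le\varepsilon$ on $C$. Then $g-\varepsilon-\operatorname{Lip}(g)^2/(4\kappa)\le W_\kappa$, which gives the second limit. $\square$

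*Proof of Theorem 3.4.* Let $z^*\in C\setminus D$. For $\lambda<1$ close to one, $y^*=\lambda z^*$ is also outside $D$. The separately convex function $\prod_{y_i^*>0}(z_i-y_i^*)_+$ vanishes on $D$ and is positive at $z^*$. By Lemma 2.3 and the convexity of $X(C)$, the set $X(D)$ is rank-one convex.

*Necessity of* (M). Extend the functions $\beta_i$ periodically and use them as profiles. For almost every $x$, the fractional parts of the numbers $\xi_i\cdot x$ are positive and have a positive integer sum. By monotonicity of $D$ and of the $\beta_i$, the wave field takes values in $D$. If $X(D)$ is quasiconvex, its mean belongs to $D$.

*Sufficiency of* (M). We construct a function that passes the wave test and separates $z^*$ from $D$. For $0<\varepsilon<1$, let $\phi(\tau)=\tau-\varepsilon\tau(1-\tau)$. Define

$$
G_y(z)=2^{\#\{i:\,y_i=0\}}\prod_{y_i>0}\big(\phi(z_i)-y_i\big)_+,\qquad G=\sup_{y\in C\setminus D}G_y .
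$$

The function $G$ is Lipschitz and vanishes on $D$. Fix $\varepsilon$ so small that $G_{y^*}(z^*)>0$, and fix $0<c_0<\min\{1,G(z^*)\}$. We claim that $\max\{G,c_0\}^N$ passes the test when $N$ is large.

Let $v$ be a periodic wave field with profiles $b_i$ and mean $z$. It suffices to prove

$$
\int G(v)^N\ge G_y(z)^N\qquad\text{whenever }y\in C\setminus D\text{ and }G_y(z)>c_0,\tag{4.10}
$$

with $N$ independent of $v$ and $y$. If $y$ has a zero coordinate, then $G_y$ passes the test by Remark 2.1(iii), and (4.10) follows. Assume that all $y_i$ are positive. Put $u_i=\phi(z_i)-y_i\in(0,1]$, and let $\delta_i\le\frac12$ be the standard deviation of $b_i$. Then

$$
G_y(z)=\prod_i u_i,\qquad\int_0^1\phi(b_i)=y_i+u_i+\varepsilon\delta_i^2.\tag{4.11}
$$

*Case 1: $\min_i\delta_i\le c_0\varepsilon/4$.* The function $g_i=(\phi(b_i)-y_i)_+$ has mean at least $u_i+\varepsilon\delta_i^2$ and standard deviation at most $2\delta_i$. Since there are at least three factors,

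$$
\begin{aligned}
\int G_y(v)=\sum_{k\in\mathbb Z}\prod_i\hat g_i(k)
&\ge\prod_i(u_i+\varepsilon\delta_i^2)-\prod_i(2\delta_i)\\
&\ge G_y(z)+\big(c_0\varepsilon-4\min_i\delta_i\big)\sum_i\delta_i^2\ \ge\ G_y(z).
\end{aligned}
$$

This implies (4.10) for all $N\ge1$.

*Case 2: $\min_i\delta_i>c_0\varepsilon/4$.* Put $\theta=c_0^2\varepsilon^3/32$, so that $\varepsilon\delta_i^2\ge2\theta$. Let $\gamma_i$ be the nonincreasing rearrangement of $\phi(b_i)$ on $(0,1)$, extended by zero to $[1,\infty)$. Set

$$
\beta_i(\alpha)=\big(\gamma_i(\alpha+\theta)-u_i-\theta\big)_+ .
$$

By (4.11), $\int_0^1\beta_i\ge y_i$. The vector of these integrals is therefore outside $D$. By (M), there are $\alpha_i>0$ with sum one such that $y'=(\beta_i(\alpha_i))_i\notin D$.

Let $B_i=\{\phi(b_i)\ge\gamma_i(\alpha_i+\theta)\}\subset\mathbb T$. On the set where $\xi_i\cdot x\in B_i$ for all $i$,

$$
G(v)\ge G_{y'}(v)\ge\prod_i(u_i+\theta)\ge(1+\theta)\,G_y(z).
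$$

For indices with $y_i'=0$ we have used $2\ge u_i+\theta$. By Lemma 4.4 for the profiles $1_{B_i}$, this set has measure at least $\psi_-(|B_0|,\dots,|B_n|)$. Since $|B_i|\ge\min\{\alpha_i+\theta,1\}$, the measure is at least

$$
\mu=\min\Big\{\psi_-(\zeta):\ \zeta\in[\theta,1]^{n+1},\ \sum_i\zeta_i\ge1+\theta\Big\},
$$

which is positive by (3.1). Thus (4.10) holds once $\mu(1+\theta)^N\ge1$. This proves the claim. Theorem 3.5 now shows that $X(z^*)\notin X(D)^{qc}$.

*The hull.* For any monotone $D$, write $X(D)^{qc}=X(\tilde D)$. By Theorem 3.5, $z\in\tilde D$ if and only if $f(z)\le\max_Df$ for all $f$ that pass the test. Multiplying the coordinates by numbers in $[0,1]$ preserves the test and maps $D$ into itself. Hence $\tilde D$ is monotone. By the equivalence just proved, it satisfies (M) and lies in every monotone superset of $D$ that satisfies (M). $\square$

## 5. Examples

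### 5.1. The matrices of James and Milton

Consider the space (1.1). The value $\psi_-$ is twice the value at $-\frac12$ of the convolution of three centered intervals on $\mathbb R$. Computing this convolution gives

$$
\psi_-(r,s,t)=\tfrac14\Big[(r+s+t-1)_+^2-(r+s-t-1)_+^2-(r-s+t-1)_+^2-(s+t-r-1)_+^2\Big].\tag{5.1}
$$

Also, $\psi_+(r,s,t)=rs-\psi_-(r,s,1-t)$. At the center of the cube, Theorem 3.1 gives

$$
\tfrac1{16}\le q\le\tfrac3{16}.
$$

These are the volume fractions in James's example. No sequence of gradients with this barycenter and these eight limiting values can depart further from the laminate value $1/8$.

The first two lines of (1.2) follow from Corollary 3.2. For the third, the minors on $L$ are $rs$, $rt$, and $-st$. A point of the cube therefore belongs to $K_7^{pc}$ exactly when the weights (3.2) with $q=0$ are nonnegative. Up to permutations of the variables, the seven weights are

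$$
rs,\qquad r(1-s-t),\qquad(1-r)(1-s)(1-t)+rst .
$$

This proves (1.2).

Now give the well $(1,1,1)$ height one and the other wells height zero. As $\kappa\to\infty$, the rank-one convex envelope of $W_\kappa$ tends to $rst$ on the cube, while the quasiconvex envelope tends to (5.1). At the center,

$$
W_\kappa^{pc}=0,\qquad \lim_{\kappa\to\infty} W_\kappa^{qc}=\tfrac1{16},\qquad \lim_{\kappa\to\infty} W_\kappa^{rc}=\tfrac18 .
$$

This gives a test problem for numerical relaxation in which the limiting error of both standard bounds is known exactly.

### 5.2. A critical exponent

For $p>0$, let $D_p=\{z\in C:\ z_0^p+\dots+z_n^p\le1\}$. By Theorem 3.4, $X(D_p)$ is rank-one convex.

**PROPOSITION 5.1.** *The set $X(D_p)$ is quasiconvex if and only if*

$$
p\ge p_n=1-\frac{\log n}{\log(n+1)}.
$$

*Proof.* The functions $\beta_i=n^{-1/p}\,1_{(0,1/(n+1))}$ satisfy the hypothesis of (M). Its conclusion for them reads $(n+1)^{1-p}\le n$, that is, $p\ge p_n$.

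For $p\ge1$ the set is convex, so let $p_n\le p<1$. Take $\beta_i$ as in (M), and put $\gamma_i=\beta_i^p$. We must show that $\sum_i\|\gamma_i\|_{1/p}\le1$, where the norms are taken on $(0,1)$.

Let $M_i=\gamma_i(0+)$ and $e=\sum M_i-1$. We may assume that $e>0$. Letting all but one of the $\alpha_i$ tend to zero shows that $M_i-e\ge0$. Replacing each $\gamma_i$ by $\max\{\gamma_i,M_i-e\}$ preserves the constraint $\sum\gamma_i(\alpha_i)\le1$. We may thus write

$$
\gamma_i=M_i-e+e\,\omega_i,\qquad 0\le\omega_i\le1,\qquad\omega_i(0+)=1,
$$

where $\sum\omega_i(\alpha_i)\le n$ whenever $\sum\alpha_i=1$.

If $\tau_i\in(0,1)$ and $\sum\tau_i=n$, then

$$
\sum_i|\{\omega_i>\tau_i\}|\le1.
$$

Otherwise we could choose $0<\alpha_i<|\{\omega_i>\tau_i\}|$ with sum one and violate the constraint. Average this inequality uniformly over the simplex of such $\tau$. Each coordinate has density $n\tau_i^{n-1}$, so $\sum_i\int\omega_i^n\le1$.

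We have $1/p_n\ge n$, since $(1+1/n)^n\le n+1$. Hence $\sum_i\int\omega_i^{1/p_n}\le1$, and Hölder's inequality gives

$$
\sum_i\|\omega_i\|_{1/p}\le\sum_i\|\omega_i\|_{1/p_n}\le(n+1)^{1-p_n}=n .
$$

By the triangle inequality, $\sum\|\gamma_i\|_{1/p}\le\sum(M_i-e)+en=1$. $\square$

In Šverák's space the threshold is $p_2=\log_3(3/2)\approx0.369$. The set $X(D_p)$ contains $2^{-1/p}K_7$. By (1.2), its polyconvex hull contains the point with coordinates $2^{-1/p}(\frac12,\frac12,\frac12)$. Thus $X(D_p)$ is quasiconvex but not polyconvex for

$$
\log_3(3/2)\le p<\log_2(3/2).
$$

### 5.3. Frame-indifferent wells

The question whether frame indifference forces $W^{qc}=W^{rc}$ is raised in [Do]. A counterexample in three dimensions was recently given in [CDD]. Our results yield an explicit section of the hull of a frame-indifferent set. Define

$$
U(r,s,t)=\begin{pmatrix}1+r&0&0\\0&1+s&0\\t-r&t+s&1\end{pmatrix},\qquad
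K=\bigcup_{\sigma\in\{0,1\}^3\setminus\{(1,1,1)\}}SO(3)\,U(\sigma).
$$

**PROPOSITION 5.2.** *Let $(r,s,t)\in[0,1]^3$. Then $U(r,s,t)\in K^{rc}$ if and only if $rst=0$. Moreover, $U(r,s,t)\in K^{qc}$ if and only if $rst=0$ or $r+s+t\le1$.*

*Proof.* Let $\nu$ be a probability measure on $K$ with barycenter $U(r,s,t)$. For $Y=RU(\sigma)$, the column $Ye_3=Re_3$ is a unit vector, and its mean is $e_3$. Therefore $R$ is almost surely a rotation about $e_3$, through some angle $\vartheta$.

The linear function $\omega(Y)=Y_{11}+Y_{22}+Y_{31}-Y_{32}$ equals $2$ on the range of $U$, whereas

$$
\omega(RU(\sigma))=2-(1-\cos\vartheta)\big(U_{11}(\sigma)+U_{22}(\sigma)\big).
$$

Taking means shows that $R=I$ almost surely. Thus $\nu$ is supported on the seven matrices $U(\sigma)$.

These are the images of $K_7$ under a map $Y\mapsto I+(BY\,|\,0)$ with $B$ invertible. Composition with this map preserves quasiconvexity, as one sees by using periodic test functions independent of $x_3$. Composition with its left inverse, which discards the third column, preserves quasiconvexity by Fubini's theorem. Both compositions also preserve rank-one convexity. The gradient Young measures and laminates on the two sets therefore correspond, and (1.2) applies. $\square$

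The method depends on the plane wave structure of the subspace. It does not decide the question in [Do, Section 5.3] about a set of eighteen matrices, which do not lie in such a subspace. It also leaves the following problem open.

*Question.* Is (5.1) the restriction to the cube of a single real-valued quasiconvex function on $\mathbb M^{3\times2}$?
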